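# When Is Human-Regularized Planning Tractable? A Threshold at Finite Mean Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

Human-regularized planning models each player as a random type $\lambda>0$ that maximizes reward minus $\lambda$ times the KL divergence from an imitation policy. The DiL-piKL algorithm provably reaches the resulting Bayes-Nash equilibrium in two-player zero-sum games, but it was designed for games that also involve cooperation. We show that tractability in general-sum games is decided by one number, the mean rationality $\mathbb E[1/\lambda]$. Fix the number of players and an efficiently computable type distribution. If the mean rationality is finite, a deterministic algorithm lists all equilibria of an explicitly given game with payoffs in $[-1,1]$, to accuracy $\varepsilon$, in time polynomial in the game size and $1/\varepsilon$. If it is infinite, some two-player games have superpolynomially many well-separated equilibria. The threshold for listing is therefore exact and unconditional. The same threshold governs selecting the best equilibrium and finding any equilibrium, assuming respectively that Clique and a parameterized End-of-Line problem are not fixed-parameter tractable, even on infinitely many input lengths. When the truncated mean of $1/\lambda$ grows polynomially, finding an equilibrium is PPAD-hard.

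## 1 Introduction

Equilibrium search has a firm foundation in two-player zero-sum (2p0s) games, where no-regret learning finds an approximate solution in polynomial time. In general-sum games, approximating a Nash equilibrium to inverse-polynomial accuracy is PPAD-hard already for two players (Chen et al., 2009). There may also be many equilibria, and an agent that plays with people needs the one that matches their conventions.

Bakhtin et al. (2022) approached the second difficulty with DiL-piKL, the planner behind their expert-level agent for no-press Diplomacy. Each player has a private type $\lambda$, drawn from a distribution $\beta$, that sets how strongly the player is pulled toward a human anchor policy. Their convergence theorem covers 2p0s games. It leaves open whether the equilibrium that the planner aims for can be computed in other games, and how the answer depends on $\beta$.

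We show that the answer is governed by the **mean rationality** $\mathbb E_{\lambda\sim\beta}[1/\lambda]$. When it is finite, the whole equilibrium set can be approximated in fully polynomial time, for any fixed number of players and any efficiently computable $\beta$. The population may contain types arbitrarily close to perfect optimizers, and no uniqueness or contraction is assumed.

When the mean rationality is infinite, however slowly it diverges, the ordinary types can amplify the influence of the rare, nearly optimal ones. The population can then simulate unregularized games of any fixed rank. This rules out polynomial-size lists of equilibria. Under parameterized complexity assumptions, it also rules out fully polynomial algorithms for selecting or finding one equilibrium. The uniform distribution on $(0,1]$ is already on the hard side.

## 2 Background and Prior Work

With one type and a uniform anchor, the equilibrium studied here is the logit quantal response equilibrium of McKelvey & Palfrey (1995). Heterogeneous rationality was studied by Rogers et al. (2009) and Golman (2011). Jacob et al. (2022) introduced search anchored to a human policy.

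Iterating the regularized response converges when regularization is strong enough to make it a contraction. Wang (2026) gives sharp spectral conditions of this kind for affine logit systems. Outside that regime, the closest work is that of Daskalakis et al. (2023) on smooth Nash equilibria, which cap action probabilities instead of penalizing KL divergence. With a fixed number of players and fixed smoothness, these can be computed in polynomial time at constant accuracy. At inverse-polynomial accuracy they are PPAD-hard for some constant smoothness. Our algorithm reaches inverse-polynomial accuracy, and our lower bounds cover every efficiently computable type distribution that it leaves out.

The algorithm uses Maurey-type sampling, as in Lipton et al. (2003) and Barman (2015). It refines a cover one scale at a time, in the spirit of dimension bounds for attractors (Douady & Oesterlé, 1980). The lower bound for finding an equilibrium adapts the path embedding of Hirsch et al. (1989) and Rubinstein (2016), and the averaging and agent-merging techniques of Daskalakis et al. (2009) and Chen et al. (2009). The hardness of exact equilibria in games of constant rank (Mehta, 2014) does not suffice for us, since we need inverse-polynomial accuracy.

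### 2.1 Human-regularized equilibria

There are $n$ players with finite action sets $A_i$, rational payoffs $u_i:A\to[-1,1]$ on $A=\prod_iA_i$, and rational full-support **anchors** $\tau_i$. Let $M=|A|\ge2$, and let $L$ be the bit length of these tables. Types are drawn independently from a fixed distribution $\beta$ on $(0,\infty)$.

A profile gives each type a policy $\pi_{i,\lambda}$. Its **population policies** are $\bar\pi_i=\mathbb E_\lambda\pi_{i,\lambda}$, and its **outcome** is $\bigotimes_i\bar\pi_i$. Type $\lambda$ of player $i$ values a policy $\pi$ at
$$u_i(\pi,\bar\pi_{-i})-\lambda D_{\rm KL}(\pi\,\|\,\tau_i).$$
The type's **gap** is the most it can gain by changing policy. In an **$\varepsilon$-equilibrium**, each player's gap, averaged over types, is at most $\varepsilon$. An exact equilibrium has $\varepsilon=0$. Distances between distributions are in $\ell_1$.

Write $r=1/\lambda$. The unique best policy against a payoff vector $q$ is
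$$\sigma_{i,r}(q)(a)\propto\tau_i(a)e^{rq(a)},$$
and a policy $\pi$ has gap $\lambda D_{\rm KL}(\pi\|\sigma_{i,r}(q))$. We use the tail and the truncated mean
$$T(s)=\mathbb P[r>s],\qquad R(s)=\mathbb E[r\,\mathbf 1\{r\le s\}].$$

Throughout, $\beta$ is **efficiently computable**: in time polynomial in $N$, one can output a finitely supported rational distribution within Wasserstein-1 distance $1/N$ of the law of $\min(r,N)$.

### 2.2 Computational problems

We consider three tasks.

- **Find:** output the population policies of an $\varepsilon$-equilibrium, each to accuracy $\varepsilon$.
- **Select:** given also $f:A\to[-1,1]$, do the same for an $\varepsilon$-equilibrium whose expected $f$ is at least that of every exact equilibrium, minus $\varepsilon$.
- **List:** output a list of $\varepsilon$-equilibria such that every exact equilibrium has an outcome within $\varepsilon$ of a listed one.

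An FPTAS is a deterministic algorithm running in time polynomial in the input length and $1/\varepsilon$.

The lower bounds start from three parameterized problems.

- **Clique**, with the clique size as parameter. It is W[1]-complete (Downey & Fellows, 1995).
- **Low-Rank Nash**, with parameter $D\ge2$. The input is $U,V\in[\frac12,1]^{m\times D}$ and $1/\eta$ in unary. With cost matrix $C=UV^\top/D$, find an **$\eta$-solution**: a distribution $y$ such that $y(a)>0$ implies $(Cy)(a)\le\min_b(Cy)(b)+\eta$.
- **Word End-of-Line**, with parameter $d$. The vertex set is $\{0,\dots,B-1\}^k$ with $k\le d$. Successor and predecessor maps $S,P$ are given by straight-line programs of at most $d$ instructions. Each instruction applies an explicit $B\times B$ table to two earlier words. There is an edge $u\to v$ when $u\ne v$, $S(u)=v$ and $P(v)=u$. Given that $0$ has an outgoing edge and no incoming edge, find another vertex with exactly one incident edge.

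For $B=2$ and unbounded $d$, the last problem is the End-of-Line problem that defines PPAD (Papadimitriou, 1994; Daskalakis et al., 2009).

Call a problem **infinitely often FPT** if it has a correct algorithm and a constant $c$ with the following property. For every parameter value, there are infinitely many $\ell$ such that all instances of length at most $\ell$ are solved in time $\ell^c$. Replacing "infinitely many" by "all sufficiently large" gives fixed-parameter tractability (FPT).

## 3 The Mean Rationality Threshold

### 3.1 Finite mean rationality

**Theorem 1.** *Fix $n$ and $\beta$ with $\mathbb E[1/\lambda]<\infty$, and let $K=\lceil n(1+\mathbb E[1/\lambda])\rceil$. Then List, Select and Find can be solved deterministically in time $(M/\varepsilon)^{O(K^4)}$ times a polynomial in the input length. In each returned profile, every type has gap at most $\varepsilon$.*

A truncated mean of $1/\lambda$ already appears in the 2p0s convergence rate of Bakhtin et al. (2022). There it affects only the speed of convergence. In general-sum games its finiteness is essential.

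### 3.2 Infinite mean rationality

**Theorem 2.** *Fix $\beta$ with $\mathbb E[1/\lambda]=\infty$. The following hold for two-player games with uniform anchors.*

*(a) For every $c$, some game of length $L$ has more than $L^c$ exact equilibria whose outcomes are pairwise more than $2/L$ apart. Hence List has no FPTAS.*

*(b) If Select has an FPTAS, then Clique is infinitely often FPT.*

*(c) If Find has an FPTAS, then Low-Rank Nash and Word End-of-Line are infinitely often FPT.*

*(d) If $R(s)\ge s^c$ for some $c>0$ and all large $s$, then Find is PPAD-hard at inverse-polynomial accuracy.*

*If $T(s)\ge s^{-6/5}$ for all large $s$, then "infinitely often" can be removed from (b) and (c). In particular, an FPTAS for Select then implies $\mathrm{W[1]}=\mathrm{FPT}$.*

The qualifier "infinitely often" accommodates distributions whose mass lies on very sparse scales. The hardness of Word End-of-Line is an assumption that we introduce as a PPAD counterpart of $\mathrm{W[1]}\ne\mathrm{FPT}$. We avoid exponential-time hypotheses in view of the reported refutation of ETH (see MIT Hardness Group et al., 2026).

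**Corollary 1.** *For each fixed $n\ge2$ and each efficiently computable $\beta$, List has an FPTAS if and only if $\mathbb E[1/\lambda]<\infty$.*

For $n>2$, the lower bound follows by adding players with one action.

As an example, let $\mathbb P[\lambda\le t]=t^a$ on $(0,1]$, with $a>0$ rational.

| Exponent | $R(s)$ | Complexity for fixed $n\ge2$ |
|---|---|---|
| $a>1$ | bounded | FPTAS for all three tasks |
| $a=1$ | $\log s$ | quasi-polynomial time (Proposition 1), and Theorem 2(a)–(c) apply |
| $a<1$ | $\Theta(s^{1-a})$ | Find is PPAD-hard |

The proof of Theorem 2 builds a regenerative amplifier. Types with $r\approx s$ may have mass only about $1/s$, which is too little to affect one another strongly. We let the ordinary types pass signals between the two players, with a loop gain tuned just below one. A tiny input from the rare types is then magnified polynomially. A truncated mean of order $D^2$ supports $D$ such channels, so an infinite mean supports any number of them. Appendices B–D give the details.

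## 4 Description of the Algorithm

For $p\in\mathbb R^A$ and a type profile $\mathbf r=(r_1,\dots,r_n)$, define
$$q_i^p(a_i)=\sum_{b\in A}p(b)u_i(a_i,b_{-i}),\qquad \Phi_{\mathbf r}(p)=\bigotimes_i\sigma_{i,r_i}(q_i^p),\qquad\Phi=\mathbb E\,\Phi_{\mathbf r}.$$
The outcomes of exact equilibria are the fixed points of $\Phi$, and one exists by Brouwer's theorem. Put $\rho=\sum_ir_i$.

The algorithm first discretizes $\beta$. It then maintains a list of points that covers all fixed points within a radius $\delta$. It starts with one point and $\delta=2$. Each round replaces every point $p$ by a set of children and halves $\delta$.

Call a scale $\delta$ **heavy** if $\mathbb P[\rho>1/\delta]>\delta/(160K)$, and **light** otherwise.

- At a heavy scale, the children are the responses to all suitably sparse corrections of $p$. There are $M^{O(K^2)}$ of them.
- At a light scale, nearly all types change their action probabilities by a bounded factor over the ball around $p$. The unknown correction is then dominated by a known measure, and $2^{O(K^4)}$ children suffice, independently of $M$.

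Using the first rule in every round would take quasi-polynomial time. Finite mean rationality implies that only $O(K^2)$ scales are heavy, however small $\varepsilon$ is. Appendix A gives the rules and their analysis.

## 5 Discussion

The distribution over $\lambda$ was introduced to model a range of human skill. Its mass near zero also decides whether the equilibria of the model can be surveyed in polynomial time. On the finite side of the threshold, a planner can choose among all equilibria by welfare or by any other bounded linear score.

These results concern explicit one-step games. The exponent in Theorem 1 is far too large for the values of $\lambda$ used in Diplomacy, and we do not claim that the DiL-piKL iterates converge in general-sum games. The optimal dependence of the exponent on $\mathbb E[1/\lambda]$ remains open.

## References

- A. Bakhtin, D. J. Wu, A. Lerer, J. Gray, A. P. Jacob, G. Farina, A. H. Miller, N. Brown. Mastering the game of no-press Diplomacy via human-regularized reinforcement learning and planning. arXiv:2210.05492, 2022.
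- S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.
- X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.
- C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.
- C. Daskalakis, N. Golowich, N. Haghtalab, A. Shetty. Smooth Nash equilibria: algorithms and complexity. arXiv:2309.12226, 2023.
- A. Douady, J. Oesterlé. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris*, 1980.
- R. Downey, M. Fellows. Fixed-parameter tractability and completeness II. *Theoret. Comput. Sci.*, 1995.
- R. Golman. Quantal response equilibria with heterogeneous agents. *J. Econ. Theory*, 2011.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
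- A. P. Jacob et al. Modeling strong and human-like gameplay with KL-regularized search. *ICML*, 2022.
- R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.
- R. McKelvey, T. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.*, 1995.
- R. Mehta. Constant rank bimatrix games are PPAD-hard. *STOC*, 2014.
- MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.
- C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *JCSS*, 1994.
- B. Rogers, T. Palfrey, C. Camerer. Heterogeneous quantal response equilibrium and cognitive hierarchies. *J. Econ. Theory*, 2009.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
- T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

## A Analysis of the Algorithm

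In Lemmas 1 and 2, the $r_i$ have a finitely supported rational distribution on $[0,\infty)$, and $K\ge\max(1,\mathbb E\rho)$ is an integer.

The derivative of $\sigma=\sigma_{i,r}(q)$ in direction $h$ has entries $r\sigma(a)(h(a)-\mathbb E_\sigma h)$. Its $\ell_1$ norm is at most $r\|h\|_\infty$. Since $\|q_i^p\|_\infty\le\|p\|_1$, the map $\Phi$ is $K$-Lipschitz.

If $\|p'-p\|_1\le\delta$, corresponding entries of $\Phi_{\mathbf r}(p')$ and $\Phi_{\mathbf r}(p)$ differ by a factor of at most $e^{2\rho\delta}$. Hence, entrywise,
$$|\Phi_{\mathbf r}(p')-\Phi_{\mathbf r}(p)|\le7\rho\delta\,\Phi_{\mathbf r}(p)\qquad\text{when }\rho\delta\le1.\tag{1}$$

**Lemma 1.** *Let $\xi$ be the average of $k$ i.i.d. vectors of the form $\pm\Delta e_b$, where $e_b$ is a coordinate vector, and let $h=\mathbb E\xi$. For every $p$,*
$$\mathbb E\|\Phi(p+\xi)-\Phi(p+h)\|_1\le K\Delta/\sqrt k.$$

*Proof.* Fix $i$ and $r$. Put $q=q_i^{p+h}$, $\sigma=\sigma_{i,r}(q)$ and $\zeta=q_i^{\xi-h}$. Each $\zeta(a)$ has mean zero, and Hoeffding's lemma gives $\mathbb Ee^{r\zeta(a)}\le e^{r^2\Delta^2/(2k)}$. By Jensen's inequality,
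$$\mathbb E\,D_{\rm KL}(\sigma\|\sigma_{i,r}(q+\zeta))=\mathbb E\Big[\log\sum_a\sigma(a)e^{r\zeta(a)}-r\langle\sigma,\zeta\rangle\Big]\le\frac{r^2\Delta^2}{2k}.$$
Pinsker's inequality bounds the expected distance between the two policies by $r\Delta/\sqrt k$. Sum over players and average over types. ∎

**Lemma 2.** *Given a distribution $p$ and $\delta\in(0,2]$, one can compute a set of distributions that comes within $\delta/2$ of every $p^*$ satisfying*
$$\|p^*-p\|_1\le\delta,\qquad\|\Phi(p^*)-p^*\|_1\le\theta:=\delta/(160K).$$
*The set has at most $(2M)^{16K^2}$ points if $\delta$ is heavy, and $2^{O(K^4)}$ points if $\delta$ is light. The computation uses $M^{O(K^4)}$ evaluations of $\Phi$ and other polynomial-time operations.*

*Proof.* We evaluate $\Phi$ to accuracy $\delta/40$, rounding to rational distributions.

*Heavy scales.* Take $k=16K^2$, and output $\Phi(p+\xi)$ for every average $\xi$ of $k$ vectors $\pm\delta e_b$. The vector $p^*-p$ is a convex combination of these vectors. By Lemma 1, some output is within $\delta/4+\theta+\delta/40<\delta/2$ of $p^*$.

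*Light scales.* The measure $w=\mathbb E[\rho\,\Phi_{\mathbf r}(p)]$ has mass at most $K$. By rounding it upward and normalizing, compute a rational distribution $\omega\ge w/(2K)$. Put $\Delta=14K\delta$ and $k=(560K^2)^2$. Let $Y$ be the computed value of
$$\Phi\Big(\Phi(p)+\frac\Delta k\sum_{j=1}^ks_je_{b_j}\Big),$$
where the $b_j\sim\omega$ and the uniform signs $s_j$ are independent. The law of $Y$ does not depend on $p^*$, and we tabulate it by enumeration.

Define
$$h=\mathbb E\big[\mathbf 1\{\rho\delta\le1\}(\Phi_{\mathbf r}(p^*)-\Phi_{\mathbf r}(p))\big].$$
By (1), $|h|\le\Delta\omega$ entrywise. Lightness gives $\|p^*-\Phi(p)-h\|_1\le3\theta$, so
$$\|p^*-\Phi(\Phi(p)+h)\|_1\le\theta+3K\theta\le\delta/40.$$

Suppose the signs were drawn with conditional means $h(b_j)/(\Delta\omega(b_j))$. Lemma 1 and Markov's inequality would then give sampling error at most $\delta/20$ with probability at least $1/2$. So with probability at least $1/2$ over the $b_j$, some sign pattern achieves this error. For uniform signs, it follows that
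$$\mathbb P[\|Y-p^*\|_1\le\delta/10]\ge2^{-k-1}.$$

Call a value $y$ of $Y$ popular if $\mathbb P[\|Y-y\|_1\le\delta/5]\ge2^{-k-1}$. Output a maximal set of popular values at pairwise distance greater than $2\delta/5$. Their balls of radius $\delta/5$ are disjoint, so there are at most $2^{k+1}$ of them. Every value within $\delta/10$ of $p^*$ is popular, so some output is within $\delta/2$ of $p^*$. ∎

We now return to a general $\beta$.

**Proposition 1.** *Let $\varepsilon\le1$. Suppose integers $s\ge1$ and $K\ge n(1+R(2s))$ satisfy $T(s)\le\varepsilon/(10^4nK^2)$. Then List can be solved in time $\mathrm{poly}(L)\,(Ms/\varepsilon)^{O(K^4)}$, with gap at most $\varepsilon$ for every type.*

*Proof.* Take the approximation to the law of $\min(r,N)$ for $N=\lceil2s+5000nK^2/\varepsilon\rceil$. Push it through the 1-Lipschitz map $r\mapsto\max(0,\min(r,2s-r))$. The resulting distribution has $\mathbb E\rho\le K$. Its response map $\Phi'$ satisfies, for every distribution $p$,
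$$\|\Phi'(p)-\Phi(p)\|_1\le2nT(s)+n/N\le\varepsilon/(2500K^2).\tag{2}$$

Apply Lemma 2 to $\Phi'$ at the scales $\delta_t=2^{1-t}$, $t\ge0$, as long as $\delta_t>\varepsilon/(8K)$. By (2), every fixed point of $\Phi$ meets the lemma's tolerance at each of these scales. The final list therefore covers all fixed points within $\varepsilon/(8K)$.

Summing a geometric series gives
$$\sum_t\frac{\mathbb P[\rho>1/\delta_t]}{\delta_t}=\mathbb E\sum_{t:\,2^{t-1}<\rho}2^{t-1}\le2K.$$
So at most $320K^2$ scales are heavy, and the list has $(M/\varepsilon)^{O(K^4)}K^{O(K^4)}$ points if every light scale is charged $2^{O(K^4)}$. To remove the last factor, use the heavy rule, which is valid at every scale, for the $O(1+\log K)$ scales below $\varepsilon$. The list then has $(M/\varepsilon)^{O(K^4)}$ points. Each evaluation of $\Phi'$ takes time $\mathrm{poly}(L)N^{O(n)}$, and $n\le K$.

Compute $\|\Phi'(p)-p\|_1$ to accuracy $\varepsilon/100$ for each final point, and keep $p$ if the result is at most $\varepsilon/3$. By the Lipschitz bound and (2), every point within $\varepsilon/(8K)$ of a fixed point is kept. Every kept point satisfies $\|\Phi(p)-p\|_1\le\varepsilon/2$.

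For each kept $p$, return the policies $\sigma_{i,1/\lambda}(q_i^p)$. Their outcome is $\Phi(p)$, so the actual payoff vectors are within $\varepsilon/2$ of the $q_i^p$. Every type therefore has gap at most $\varepsilon$. These outcomes cover the fixed points within $\varepsilon$. ∎

*Proof of Theorem 1.* By Markov's inequality, Proposition 1 applies with $s=\lceil10^4K^3/\varepsilon\rceil$. Any list entry solves Find. For Select, run List with accuracy $\varepsilon/3$ and take the kept $p$ that maximizes $\langle p,f\rangle$. ∎

For $\beta$ uniform on $(0,1]$, Proposition 1 applies with $s=O(\varepsilon^{-2})$ and $K=O(\log(2/\varepsilon))$. This gives the quasi-polynomial bound in Section 3.2.

## B Simulating Low-Rank Games

Fix a Low-Rank Nash instance $(U,V,\eta)$. For nonempty $E\subseteq[m]$, an **$\eta$-solution on $E$** is an $\eta$-solution of the game restricted to $E$. Call $E$ **closed** if, at every $\eta$-solution on $E$, each action outside $E$ costs at least $\eta$ more than the cheapest action in $E$.

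**Proposition 2.** *There is an absolute constant $N_0$ with the following property. Suppose positive integers $r_0,N$ satisfy*
$$G:=\frac1D\,\mathbb E\Big[\frac r{1+e^{r/r_0}}\Big]\ge D,\qquad N\ge\max\{N_0,m,r_0^4,7/\eta\},\qquad T(N^{12})\ge N^{-15}.$$
*In time polynomial in $N$ and the instance length, one can construct a two-player game with uniform anchors, between $N^{30}$ and $N^{31}$ actions per player, and $[m]\subseteq A_1$. To **decode** a population policy of player 1, restrict it to $[m]$, delete the entries below $N^{-28}$, and normalize. Then:*

*(a) Every solution of Find with $\varepsilon=N^{-110}$ decodes to an $\eta$-solution.*

*(b) For every closed $E$, some exact equilibrium decodes to an $\eta$-solution on $E$ and puts mass $O(N^{-29})$ on $[m]\setminus E$.*

All implicit constants in the estimates below are absolute. Note that $D^2\le r_0\le N^{1/4}$.

### B.1 The game

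Put
$$\gamma=N^{-6},\qquad\delta=N^{-10},\qquad h=N^{-11},\qquad W=N^{30},\qquad\varepsilon=N^{-110}.$$
Choose a rational $g$ with $O(\log N)$ bits such that $\chi:=gG\in[1-2\gamma,1-\gamma]$. This takes polynomial time, because the integrand defining $G$ is 1-Lipschitz and decays exponentially. We have $g\le1/D$.

For each $k\in[D]$ and each sign, both players have $W$ identical **signal** actions and $W$ identical **damper** actions. Player 1 also has the **core** actions $[m]$.

Let $x(a)$ be the population probability of core action $a$. Let $z_{i,k}$ be player $i$'s total probability of the signals $(k,+)$, minus that of the signals $(k,-)$. Define
$$J_k=r_0^{-2}\sum_bV(b,k)x(b),\qquad v_{1,k}=gz_{2,k},\qquad v_{2,k}=g(z_{1,k}+J_k).$$
The payoffs are as follows.

| Action | Payoff |
|---|---|
| signal $(k,\pm)$ of player $i$ | $-1/r_0\pm v_{i,k}$ |
| damper $(k,\pm)$ of player $i$ | $\pm Dv_{i,k}$ |
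| core action $a$ | $Q(a)=\delta-\frac1D\sum_kU(a,k)z_{2,k}$ |

Each payoff is affine in the opponent's policy and lies in $[-1,1]$, so this defines a bimatrix game.

Let $\mu=D\max_k|v_{1,k}|$ be player 1's best damper payoff. Then $0\le\mu\le\max_k|z_{2,k}|$.

To prove both parts at once, fix a nonempty $E\subseteq[m]$. **Cap** the payoff of each core action outside $E$ by replacing it with $\min\{Q(a),\mu-h\}$. For $E=[m]$ nothing changes. In B.2 and B.3, we analyze any profile whose average gaps, measured against the capped payoff vectors, are at most $\varepsilon$.

### B.2 The signal channels

Call a core action **idle** if its capped payoff is at most $\mu-h$. Let $\bar\sigma_i$ be the population policy of the exact responses to the capped payoffs.

**Lemma 3.** *If every action in a set $F$ pays at least $h$ less than player $i$'s best action, then $|\bar\pi_i(F)-\bar\sigma_i(F)|=O(N^{-30})$. Consequently, the idle actions have total mass $O(N^{-29})$.*

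*Proof.* Comparing with a pure best action shows that a policy $\pi$ of type $r$ satisfies
$$h\,\pi(F)\le\mathrm{gap}+\frac{\log|A_i|}r.\tag{3}$$
So types with $r>N^{42}$ contribute $O(N^{-30})$ to both $\bar\pi_i(F)$ and $\bar\sigma_i(F)$. By Pinsker's inequality, the other types contribute at most $\sqrt{2N^{42}\varepsilon}$ to the difference.

Under an exact response, an idle action is no more likely than each of the $W$ copies of the best damper. The idle actions thus have $\bar\sigma_1$-mass at most $m/W\le N^{-29}$. ∎

The purpose of the dampers is to ensure that no channel exceeds its small-signal gain $G$, whatever the size of the signals.

**Lemma 4.** *We have $z_{i,k}=\alpha_{i,k}Gv_{i,k}+O(N^{-30})$ with $0\le\alpha_{i,k}\le1$. If all of player $i$'s damper and core payoffs are at most $b$, then*
$$1-\alpha_{i,k}\le N^{-29}+br_0^2/D^2.\tag{4}$$

*Proof.* Every signal pays at least $1/r_0\ge h$ less than the best damper. By Lemma 3, we may compute $z_{i,k}$ from the exact responses. Their partition function, divided by $W$, is
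$$Z_i=\sum_l\big(2e^{-r/r_0}\cosh(rv_{i,l})+2\cosh(Drv_{i,l})\big)+\frac{\mathbf 1\{i=1\}}W\sum_ae^{r\tilde Q(a)},$$
where $\tilde Q$ is the capped payoff. The claimed identity holds with
$$\alpha_{i,k}=\frac1G\,\mathbb E\Big[\frac{2re^{-r/r_0}}{Z_i}\cdot\frac{\sinh t}t\Big],\qquad t=rv_{i,k},$$
reading $\sinh t/t$ as $1$ at $t=0$.

Put $Z_0=2D(1+e^{-r/r_0})$, so that $G=\mathbb E[2re^{-r/r_0}/Z_0]$. Comparing power series gives
$$\frac{Z_i}{Z_0}\ge1+\frac{\cosh(Dt)-1}{2D}\ge\frac{\sinh t}t.$$
Hence $\alpha_{i,k}\le1$.

Under the hypothesis of (4), $Z_i\le Z_0e^{rb+m/W}$. Now use $\sinh t/t\ge1$, $e^{-x}\ge1-x$, $r^2e^{-r/r_0}\le r_0^2$, $Z_0\ge2D$ and $G\ge D$. ∎

Substituting the equation for $z_{1,k}$ into that for $z_{2,k}$ yields
$$z_{2,k}=\Gamma_kJ_k+O(N^{-24}),\qquad0\le\Gamma_k:=\frac{\alpha_{2,k}\chi}{1-\alpha_{1,k}\alpha_{2,k}\chi^2}\le\Gamma:=\frac\chi{1-\chi^2}=\Theta(N^6).\tag{5}$$

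### B.3 Proof of Proposition 2

*Step 1: the signals are small.* Suppose every core action is idle. Lemma 3 and (5) then give $z_{2,k}=O(N^{-23})$ for all $k$. So $Q(a)>\mu$ for $a\in E$, a contradiction.

Hence some core action $a$ is not idle, and $Q(a)>-h$. By (5), every $z_{2,k}\ge-O(N^{-24})$. Since $U\ge\frac12$, it follows that $|z_{2,k}|=O(D\delta)$ for all $k$. Lemma 4 gives the same bound for $z_{1,k}$.

*Step 2: the channels are linear.* Player 2's damper payoffs are at most $O(D\delta)+r_0^{-2}$. By (4), $\alpha_{2,k}\ge\frac12$. Thus $\Gamma_k\ge\frac14$, and (5) gives $J_k=O(D\delta)$.

Now (4) applies to both players with $b=O(D\delta)$. It gives $1-\alpha_{i,k}=O(N^{-9})$, and so $\Gamma_k=\Gamma(1-O(N^{-3}))$. Therefore $z_{2,k}=\Gamma J_k+O(N^{-12})$. With $y=\Gamma x/(r_0^2\delta)$, this means
$$Q(a)=\delta\big(1-(Cy)(a)\big)+O(N^{-12}),\qquad\mu\le\delta\|y\|_1+O(N^{-12}).\tag{6}$$

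*Step 3: the rare types enforce optimality.* The entries of $C$ lie in $[\frac14,1]$. Applying (6) to a non-idle action gives $\|y\|_1\le5$. Hence $\|x\|_1=O(N^{-15.5})$.

Suppose some $a\in E$ had $Q(a)\ge\mu+h$. Then (3) would apply to the set of all signals and dampers of player 1. Types with $r>N^{12}$ would put on that set a total mass of at most
$$\frac{\varepsilon+T(N^{12})N^{-12}\log|A_1|}h\le\frac{T(N^{12})}2.$$
This would force $\|x\|_1\ge N^{-15}/2$, a contradiction. Therefore
$$Q(a)<\mu+h\qquad\text{for all }a\in E.\tag{7}$$
Together, (6) and (7) give $\|y\|_1\ge\frac13$, and so $\|x\|_1=\Omega(N^{-16})$.

*Step 4: decoding.* Let $\hat y$ be decoded from any vector within $\varepsilon$ of $\bar\pi_1$. By Lemma 3, decoding removes every idle action, including all actions outside $E$. It removes mass at most $N^{-27}$, so $\hat y$ is within $O(N^{-11})$ of $y/\|y\|_1$. For all core actions $a,b$, (6) now gives
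$$Q(b)-Q(a)=\delta\|y\|_1\big((C\hat y)(a)-(C\hat y)(b)\big)+O(N^{-12}).\tag{8}$$
If $\hat y(a)>0$ and $b\in E$, the left side is below $2h$ by (7). So $(C\hat y)(a)-(C\hat y)(b)\le7/N\le\eta$, and $\hat y$ is an $\eta$-solution on $E$. Taking $E=[m]$ proves (a).

*Step 5: exact equilibria.* Let $E$ be closed. The population response to the capped payoffs is continuous, so it has a fixed point. Steps 1–4 apply there. For $a\notin E$, closedness, (7) and (8) give
$$Q(a)<\mu+h-\delta\eta/3+O(N^{-12})<\mu-h.$$
The caps are therefore inactive, and the fixed point is an exact equilibrium of the actual game. Lemma 3 bounds its mass on $[m]\setminus E$. This proves (b). ∎

## C Hard Low-Rank Games

Auxiliary symbols in this appendix are independent of those in Appendix B.

### C.1 Networks

A **network** has $H$ agents. Agent $i$ plays a distribution over finitely many actions. Its **output** $X_i$ is the expectation of a function $o_i$ of its action. Its action $a$ has cost
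$$c_i(a,X)=c_{i,0}(a)+\sum_{j=1}^Hc_{i,j}(a)X_j.$$
In a **$\kappa$-solution**, where $\kappa\le\frac12$, each supported action is within $\kappa$ of that agent's minimum cost at the current $X$. A pure profile is **strict** if, at its $X$, each other action of each agent costs at least $1$ more than the chosen one.

**Lemma 5.** *Suppose the total number of actions, $1/\kappa$, and all $|o_i(a)|$ and $|c_{i,j}(a)|$ are at most $B'$. In polynomial time one can construct a Low-Rank Nash instance on the pairs $(i,a)$, with $D=4H$ and $1/\eta=(2B')^{O(1)}$, such that:*

*(a) Every $\eta$-solution gives each agent positive mass, and its conditional distributions form a $\kappa$-solution.*

*(b) The actions of any strict profile form a closed set $E$, and every $\eta$-solution on $E$ has support $E$.*

*Proof.* Put $\Lambda=20B'^8$ and
$$C_0((i,a),(j,b))=\Lambda\mathbf 1\{i=j\}+c_{i,0}(a)+Hc_{i,j}(a)o_j(b).$$
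Grouping the columns by $j$ writes $C_0$ as a sum of $2H$ rank-one matrices. If $y$ gives agent $j$ mass $m_j$ and conditional output $X_j$, then
$$(C_0y)(i,a)=\Lambda m_i+c_{i,0}(a)+\sum_jc_{i,j}(a)Hm_jX_j.$$
The terms after the first total at most $2B'^3$ in absolute value.

Consider a $(\kappa/2)$-solution for $C_0$ on any set that contains an action of every agent. Comparing the agents of largest and smallest mass gives $\Lambda(\max_jm_j-\min_jm_j)\le5B'^3$. Thus $|Hm_j-1|\le5B'^4/\Lambda$. All masses are positive, and
$$|(C_0y)(i,a)-\Lambda m_i-c_i(a,X)|\le\kappa/4.$$
Both claims follow for $C_0$, with tolerance $\kappa/2$.

It remains to normalize. Scale the factors into $[-1,1]$, and replace each product $uv$ by
$$\frac{3+u}4\cdot\frac{3+v}4+\frac{3-u}4\cdot\frac{3-v}4=\frac{9+uv}8.$$
This puts all factors in $[\frac12,1]$ and changes the costs by a positive affine map. Scale the tolerance by the same factor to obtain $\eta$. ∎

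We use two kinds of agents, with actions in an integer range that contains their inputs.

- A **rounding agent** reads an affine function $\xi$ of the outputs. Action $a$ has cost $a^2-2a\xi$ and output $a$. It plays the integer nearest to $\xi$, unless $\xi$ is within $\kappa/2$ of a half-integer.
- A **table agent** reads two outputs $X,X'$. Action $(a,a')$ has cost $a^2-2aX+a'^2-2a'X'$ and a tabulated output. Supported actions satisfy $|a-X|<1$ and $|a'-X'|<1$. On integer inputs, it evaluates its table exactly.

### C.2 A vector field for Word End-of-Line

Fix an instance with vertex set $\{0,\dots,B-1\}^k$. Let $d'=2k+2$ and $\Omega=20B+200$. Write points of $\mathbb R^{d'}$ as $w=(y,y',c)$, with two registers $y,y'\in\mathbb R^k$ and a clock $c\in\mathbb R^2$. Norms in the rest of this appendix are Euclidean.

For $c\ne0$, let $\varphi\in[0,2\pi)$ be its angle, and let $t=(0,0,(-\sin\varphi,\cos\varphi))$. For an edge $e=(u,v)$, let $p_e(\varphi)$ interpolate linearly between
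$$20(u,u),\quad20(u,u),\quad20(u,v),\quad20(v,v),\quad20(v,v)$$
at $\varphi=0,\frac\pi2,\pi,\frac{3\pi}2,2\pi$. Define
$$\nu_e(w)=\big((y,y')-p_e(\varphi),\ c-100c/\|c\|\big).$$
This vector is orthogonal to $t$.

Distinct edges have distinct tails and distinct heads, so their curves are at least $20$ apart at every angle. Hence at most one edge has $\|\nu_e(w)\|<10$. If there is one, put $\nu=\nu_e$ and $\rho=\|\nu\|$. Otherwise, or if $c=0$, put $\rho=10$. Finally let
$$g(w)=(0,0,(100,1))-w.$$

The following unit vectors are **admissible** at $w$:

1. $t$, if $\rho\le2$;
2. $-\nu/\|\nu\|$, if $1\le\rho\le4$;
3. $-t$, if $3\le\rho\le6$;
4. $g/\|g\|$, if $\rho\ge5$.

If $\|g\|\le\frac12$, the edge leaving $0$ gives $\rho<1$. So $\|g\|>\frac12$ whenever kind 4 is admissible.

**Lemma 6.** *There are absolute constants $c_0,c_1\in(0,1)$ such that, for every set $Z$ of diameter at most $\zeta=c_1/(Bd)$, one of the following holds.*

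*(i) Some point of $Z$ has $\|y-20v\|\le6$ for a solution vertex $v$.*

*(ii) Every convex combination of vectors admissible at points of $Z$ has norm at least $c_0$.*

*Proof.* We ignore errors of size $O(c_1)$. This is justified because all the margins below are absolute constants, and $c_1$ is chosen last.

If $\rho>6$ throughout $Z$, only kind 4 occurs, and it varies by $O(c_1)$. Otherwise, fix $w\in Z$ with $\rho(w)\le6$, and let $e$ be its edge. The curves are $O(Bd)$-Lipschitz. Their pieces join continuously across the ray $\varphi=0$, except at vertices with exactly one incident edge.

*Case 1: $Z$ does not straddle the ray at such a vertex.* Then $t$ and $\nu$ vary by $O(c_1)$ on $Z$, so at most two consecutive kinds occur. Kind 2 is orthogonal to kinds 1 and 3, which handles those two pairs.

If kinds 3 and 4 both occur, then $\rho(w)\ge4$, and we must bound $g/\|g\|$ away from $t$. We have $\langle g,t\rangle=\cos\varphi-100\sin\varphi$. The component of $g$ orthogonal to $t$ is
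$$g^\perp=\big(-y,-y',(100\cos\varphi+\sin\varphi-\|c\|)\,c/\|c\|\big).$$
Since $|\langle g,t\rangle|\le101$, it suffices to show that $\langle g,t\rangle\le0$ or $\|g^\perp\|\ge1$.

If $e$ does not leave $0$, or if $\varphi\ge\pi$, then $\|p_e(\varphi)\|\ge20$, because no edge enters $0$. Hence $\|g^\perp\|\ge14$. Otherwise, $\langle g,t\rangle>0$ forces $\varphi<0.01$. Then $p_e(\varphi)=0$ and $\|g^\perp+\nu\|\le0.01$, so $\|g^\perp\|\ge3$.

*Case 2: $Z$ straddles the ray at a vertex $v$ with one incident edge.* If $v\ne0$, then (i) holds. Suppose $v=0$. Up to $O(c_1)$, we have $g=t-\nu(w)$ throughout $Z$. On the side of the ray without an edge, only kind 4 occurs.

If kind 3 does not occur, every vector that occurs has inner product at least $1$ with $t-\nu(w)$. If kind 3 occurs, then kind 1 does not, and $\|\nu(w)\|\ge3$. Every vector that occurs then has inner product at least $1$ with $-t-\nu(w)$. Both test vectors have norm at most $7$, which gives (ii). ∎

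**Proposition 3.** *Word End-of-Line reduces to Low-Rank Nash in time $(Bd)^{O(1)}$, with $D=O(d^4)$ and $m,1/\eta\le(Bd)^{O(1)}$. The exponents are absolute constants.*

*Proof.* Use a grid of spacing $\zeta'=\zeta/(4d')$ on $[-\Omega-1,\Omega+1]^{d'}$. We first describe a program that, given a grid point, returns a vector within $c_0/(8d')$ of an admissible one.

The program decides exactly whether $\varphi<\pi$. If so, it rounds $y/20$ to a candidate tail. Otherwise, it rounds $y'/20$ to a candidate head. Running $S$ and $P$ identifies the only edge that could have $\|\nu_e\|<10$. The program computes $\rho$ to within $\frac14$, chooses a kind using the thresholds $1.5$, $3.5$ and $5.5$, and evaluates the corresponding vector.

Every step uses inverse-polynomial precision, so each arithmetic operation can be tabulated. The program thus has $O(d)$ table instructions on an integer range of size $(Bd)^{O(1)}$. Clip its final tables so that they always encode coordinates in $[-1,1]$.

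The network has $d'$ **position agents**, each with actions $\pm1$ and corresponding outputs $\pm\Omega$. Their outputs form a point $w$. For $j=0,\dots,J-1$, rounding agents round every $w_i/\zeta'+j/J$, and table agents run a copy of the program on the result. Let $\bar f$ be the average of the $J$ output vectors. Position agent $i$ has cost $-a\bar f_i$ for action $a$. Take $J$ to be a large constant times $d^3$, and $\kappa=1/(2J)$.

Consider a $\kappa$-solution. For each coordinate, at most one $j$ gives a value within $\kappa/2$ of a half-integer. So all but at most $d'$ copies run exactly. Their grid points form a set $Z$ of diameter at most $\zeta$, within $\zeta$ of $w$. Consequently, $\bar f$ is within $c_0/(4d')$ of a convex combination $F$ of vectors admissible on $Z$.

Suppose $\|F\|\ge c_0$. Then some $|F_i|\ge c_0/d'$. So $\bar f_i$ has the sign of $F_i$, and $|\bar f_i|>\kappa$. The position agent must therefore output $w_i=\Omega\operatorname{sign}(F_i)$. Near that face of the box, $\rho=10$ and $g_i$ has the sign opposite to $w_i$. Then $F_i$ also has that opposite sign, a contradiction.

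Hence alternative (i) of Lemma 6 holds, and rounding the first register of $w/20$ gives a solution vertex. The network has $O(d^4)$ agents. Lemma 5 completes the reduction. ∎

## D Proof of Theorem 2

**Choosing $r_0$.** We have $G\ge R(r_0)/(4D)$, and $R$ is unbounded. Take the first positive integer $r_0$ at which an estimate of $G$, accurate to within $1$, is at least $D+1$. Then $G\ge D$. This search stops no later than the first $r_0$ with $R(r_0)\ge8D^2$.

**Choosing $N$.** Estimate $\mathbb E\min\{1,(r-N^{12})_+\}$ to within $N^{-15}$. Call $N$ **certified** if the estimate is at least $2N^{-15}$. The test takes time polynomial in $N$.

A certified $N$ has $T(N^{12})\ge N^{-15}$. An uncertified $N$ has $T(N^{12}+1)\le3N^{-15}$. So if no integer in $[N_1,N_2)$ is certified, then
$$R(N_2^{12})\le\int_0^{N_2^{12}}T(s)\,ds\le N_1^{12}+1+\sum_{N\ge N_1}O(N^{-4})=N_1^{12}+O(1).\tag{9}$$
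It follows that infinitely many integers are certified. If $T(s)\ge s^{-6/5}$ for all large $s$, then every large integer is certified.

**Part (a).** Fix $H$. Take $H$ rounding agents with actions $\{1,\dots,m_0\}$, each reading its own output, and set $\kappa=\frac12$. All $m_0^H$ pure profiles are strict.

For a large certified $N$, Lemma 5 and Proposition 2 apply with $m_0=\lfloor N^{c_2}\rfloor$, where $c_2>0$ is an absolute constant. Each pure profile yields an exact equilibrium. It gives probability at least $N^{-28}$ to each core action of that profile, and total probability $O(N^{-29})$ to the other core actions. These equilibria are therefore pairwise at least $N^{-28}/2$ apart.

The game has length $N^{60}\le L\le N^{c_3}$ for an absolute constant $c_3$. Choosing $H>cc_3/c_2$ and $N$ large proves (a).

**Part (b).** Given a graph with vertices $1,\dots,m_0$ and a clique size $k\ge2$, take $k$ rounding agents on $\{1,\dots,2m_0\}$, each reading its own output. For every pair $i<j$, add a table agent reading $X_i$ and $X_j$. Set $\kappa=\frac12$.

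Call an action of a table agent **bad** unless it equals $(2u,2v)$ for adjacent vertices $u,v$. Apply Lemma 5 and Proposition 2. Let $f=-1$ when player 1 plays a bad core action, and $f=0$ otherwise. Solve Select with $\varepsilon=N^{-110}$ and decode the result.

If there is a $k$-clique, it defines a strict profile with no bad action. By Proposition 2(b), some exact equilibrium has $\mathbb Ef\ge-O(N^{-29})$. Decoding the output of Select then deletes every bad action.

Conversely, suppose the decoded solution has no bad action. At most one even integer lies at distance less than $1$ from $X_i$. So all table agents that read $X_i$ name the same vertex, and these $k$ vertices form a clique.

Thus one call to Select decides Clique. For an instance of length $\ell$, use the first certified $N\ge\max\{N_0,r_0^4,\ell^{c_4}\}$, where $c_4$ is a large absolute constant. Here $r_0$ depends only on the parameter. For every parameter value, $N\le(\ell+1)^{c_4}$ for infinitely many $\ell$, and shorter instances use no larger $N$. Under the additional tail condition, this holds for all large $\ell$. An FPTAS solves the constructed game in time $N^{O(1)}$, with an exponent independent of the parameter. This proves both versions of (b).

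**Part (c).** Proposition 2(a), with the same choice of $N$, gives both versions of the claim for Low-Rank Nash. Proposition 3 turns a Word End-of-Line instance of length $\ell$ into a Low-Rank Nash instance of length $\ell^{O(1)}$ with $D=O(d^4)$. The same argument therefore applies to it.

**Part (d).** We may assume $c\le1$. An End-of-Line instance with $\ell$ gates is a Word End-of-Line instance with $B=2$ and $d=O(\ell)$. Proposition 3 makes $m$, $D$ and $1/\eta$ polynomial in $\ell$. Since $R(s)\ge s^c$, the integer $r_0$ is polynomial as well.

For large $N_1$, inequality (9) shows that some integer in $[N_1,\lceil N_1^{2/c}\rceil)$ is certified. A suitable $N=\ell^{O(1)}$ can thus be found in polynomial time. Proposition 2(a) then gives a polynomial-time reduction from End-of-Line to Find with $\varepsilon=N^{-110}$. ∎
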